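# How Fast Can Single-loop FERERO Be? Tight Rates for Preference-Guided Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FERERO (Chen, Saif, Shen and Chen, 2024) weights the gradients of several objectives by the multipliers of a quadratic subprogram that encodes a user's preference. With exact multipliers, its KKT error decays as $O(T^{-1})$. The single-loop version takes one gradient step on the multipliers per iteration, and its known rate under bounded multipliers is $O(T^{-1/6})$. We show that its worst-case rate is $\Theta(T^{-1/2})$. The lower bound uses two objectives, two parameters and one preference ray. It holds for the best iterate, for adaptively chosen step sizes in the usual stable range, and for projected-gradient inner loops. The matching upper bound needs only the exact multipliers to be bounded. With noise of variance $\sigma^2\le 1$ and predetermined step sizes, the rate is $\Theta(T^{-1/2}+(\sigma^2/T)^{1/3})$.

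## 1 Introduction

A model trained on several losses often has to meet a prescribed trade-off. A speech model may need equal losses on two languages, and a designed molecule may need its properties in a given ratio. Such requirements are linear equations in the objective values. They lead to the preference-guided multi-objective learning problem

$$
\min_{\theta\in\mathbb R^q}\ F(\theta):=(f_1(\theta),\dots,f_M(\theta))^\top\quad\text{s.t.}\quad H(\theta):=BF(\theta)+b=0 .\tag{PMOL}
$$

The FERERO framework of Chen et al. [1] moves $\theta$ along a combination of the gradients, with weights given by a quadratic subprogram. Solving each subprogram exactly gives the rate $O(T^{-1})$ [1, Theorem 1]. The single-loop algorithm FERERO-SA replaces each solve by one projected gradient step, and its guarantee is $O(T^{-1/6})$ [1, Theorem 2]. Chen et al. recover $O(T^{-1})$ for a weaker error measure by adding a proximal Polyak–Łojasiewicz (PL) condition and Lipschitz Hessians [1, Theorem 3]. This paper studies the gap between the first two results:

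> *How much of the loss from $T^{-1}$ to $T^{-1/6}$ is caused by updating the multipliers with gradient steps?*

We find that gradient steps square the number of iterations in the worst case, and cost no more than that. Table 1 compares the rates.

**Table 1.** Rates for the error $\|d_t\|^2+\|H(\theta_t)\|_1$, where $d_t$ is the update direction. Inner steps count toward $T$, and $n$ is the number of samples. The last two entries for [1] are converted to these units.

| Multiplier update | Chen et al. [1] | This paper |
|---|---|---|
| Exact | $O(T^{-1})$ | – |
| Single loop | $O(T^{-1/6})$ | $\Theta(T^{-1/2})$ |
| Projected-gradient inner loop | $O(T^{-1/3})$ | $\Omega(T^{-1/2})$ |
| Stochastic single loop | $O(n^{-1/6})$, with PL and large batches | $\Theta(n^{-1/3})$, with constant batches |

We make three contributions.

- **C1)** We construct a problem on which exact multipliers reach error of order $\epsilon$ in $O(\epsilon^{-1})$ iterations, while gradient updates need $\Omega(\epsilon^{-2})$ (Theorem 1). To our knowledge, this is the first separation between the two versions of FERERO.
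- **C2)** We prove that the unmodified FERERO-SA attains $O(T^{-1/2})$, under fewer assumptions than [1, Theorem 2]. We also determine its dependence on the two step sizes (Theorem 2 and Proposition 1).
- **C3)** We prove matching upper and lower bounds for the stochastic algorithm (Theorems 3 and 4).

The proofs have to overcome three difficulties.

- **T1)** A lower bound built from one slow example and one unstable example does not cover step sizes that adapt to the problem. We instead bound the distance that the weights must travel on a single example. See Lemma 1.
- **T2)** The multipliers need not track the exact ones. We control feasibility through the difference between the multiplier and its moving average. See Lemma 5.
- **T3)** A varying schedule might cancel the noise that its large steps inject. A coupling argument shows that the noise persists long enough to prevent this. See Lemma 6.

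## 2 Problem Setup and the Single-loop Algorithm

### 2.1 The subprogram and the update

We work in the setting of [1, Theorem 2], which has equality constraints, the Pareto order and simplex weights. Let $B\in\mathbb R^{M_h\times M}$ and $A_{ag}=[I;B]$. The columns of $\nabla F$ are the gradients $\nabla f_m$. A multiplier is a pair $\lambda=(u,y)\in\Omega:=\Delta^M\times\mathbb R^{M_h}$, where $\Delta^M$ is the probability simplex. For a parameter $c>0$, the subprogram is

$$
\min_{\lambda\in\Omega}\ \varphi(\lambda;\theta):=\tfrac12\|d(\lambda;\theta)\|^2-c\,y^\top H(\theta),\qquad d(\lambda;\theta):=-\nabla F(\theta)A_{ag}^\top\lambda .\tag{2.1}
$$

Write $d_t=d(\lambda_t;\theta_t)$ and $H_t=H(\theta_t)$. FERERO-SA is the iteration

$$
\theta_{t+1}=\theta_t+\alpha_td_t,\qquad \lambda_{t+1}=\Pi_\Omega\big(\lambda_t-\gamma_t\nabla_\lambda\varphi(\lambda_t;\theta_t)\big).\tag{2.2}
$$

In particular, $y_{t+1}=y_t+\gamma_t(\nabla H(\theta_t)^\top d_t+cH_t)$. Iterations with $\alpha_t=0$ form an inner loop, so (2.2) also describes the double-loop method with a warm-started projected-gradient solver.

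We use two error measures:

$$
\mathcal M_t:=\|d_t\|^2+\|H_t\|_1,\qquad \mathcal K(\theta):=\inf_{\lambda\in\Omega}\|d(\lambda;\theta)\|^2+\|H(\theta)\|_1 .
$$

The first is the measure in [1, Theorem 2]. The second allows the best multiplier, so $\mathcal K(\theta_t)\le\mathcal M_t$.

### 2.2 Assumptions

**Assumption 1 (Objectives).** Each $f_m$ is nonnegative and twice continuously differentiable, with $L$-Lipschitz gradient. Moreover, $\|\nabla F(\theta)A_{ag}^\top\|\le\ell$ for all $\theta$.

**Assumption 2 (Bounded multipliers).** For a constant $\Lambda\ge1$ and every iteration $t$:

- (a) the subprogram at $\theta_t$ has a minimizer $\lambda_t^*=(u_t^*,y_t^*)$ with $\|y_t^*\|\le\Lambda$;
- (b) the iterate satisfies $\|y_t\|\le\Lambda$.

We write $d_t^*=d(\lambda_t^*;\theta_t)$. The constant $L_H:=\sqrt M\|B\|L$ is a Lipschitz constant for $\nabla H$.

Theorem 2 of [1] assumes (a), (b), and boundedness of the minimizer of $\varphi+\frac\nu2\|\lambda\|^2$ with $\nu>0$. The last condition follows from (a): comparing objective values shows that this minimizer has norm at most $\|\lambda_t^*\|$.

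**Definition 1 (Regular runs).** A family of problems and runs is *regular* if Assumptions 1 and 2 hold, $f_m\ge\frac12$ for all $m$, and $\ell$, $\Lambda$ and $\|F(\theta_0)\|$ have bounds that depend only on $L$ and $c$.

Regular runs satisfy the assumptions of [1, Theorem 2] with constants independent of $T$. All our lower bounds use regular runs.

## 3 Tight Rates of the Single-loop Algorithm

### 3.1 A lower bound for adaptive step sizes

We first define the hard problem. Fix a smooth nonincreasing function $\chi$ that equals $1$ on $(-\infty,0]$, equals $0$ on $[2,\infty)$, and has $|\chi'|\le1$. For $X>0$, define

$$
R(x)=\int_x^\infty\chi(r-X-1)\,dr,\qquad Q''(z)=\chi(|z|-2),\quad Q(0)=Q'(0)=0 .
$$

Thus $R'=-1$ on $(-\infty,X+1]$ and $Q(z)=z^2/2$ on $[-2,2]$. The cutoffs only serve to make the objectives positive and Lipschitz.

**Example 1.** Let $L>0$, $0<\epsilon\le1/400$, $X=1/\epsilon$ and $a=1/300$. Write $\theta=\sqrt{2\epsilon/L}\,(x,z)\in\mathbb R^2$, and set

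$$
g(x,z)=aR(x)+Q(z)-\sin x\sin z,\qquad f_1=1+\epsilon\Big(g+\frac z2\Big),\qquad f_2=1+\epsilon\Big(g-\frac z2\Big).
$$

The preference is the ray $f_1=f_2$, so $H=f_1-f_2=\epsilon z$. The run starts at $\theta_0=0$, $u_0=(\frac12,\frac12)$ and $y_0=0$.

On the feasible line $z=0$, both objectives decrease linearly until $x$ passes $X$. The weights that keep the iterate on this line are $\frac12\pm\sin x$, and they oscillate. The next lemma shows that weights cannot avoid this oscillation and still make progress, whichever rule produces them.

**Lemma 1 (Distance traveled by the weights).** *In Example 1, let $w_t\in[-\frac\pi2,\frac\pi2]$ and $\alpha_t\in[0,1/L]$ be arbitrary, and let*

$$
\theta_{t+1}=\theta_t-\alpha_t\big((\tfrac12+w_t)\nabla f_1(\theta_t)+(\tfrac12-w_t)\nabla f_2(\theta_t)\big).
$$

*If $x_n\ge X$, then $\sum_{t<n}|w_{t+1}-w_t|\ge X/200$.*

The weights must therefore travel a distance of order $1/\epsilon$. One step of (2.2) moves them by only $O(\gamma_t\epsilon)$. This gives our main result, which is proved in Appendix B.

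> **Theorem 1 (Lower bound for FERERO-SA).** *Run (2.2) on Example 1 with any $\alpha_t\in[0,1/L]$ and $\gamma_t\in[0,1/(L\epsilon)]$, using any parameter $c=c_t\in[0,L]$ at iteration $t$. Then the following hold.*
>
> 1. *The run is regular, with $\Lambda=3$.*
> 2. *If $\sum_{t<T}\gamma_t<1/(500L\epsilon^2)$, then $\mathcal K(\theta)\ge10^{-6}\min\{1,L\}\,\epsilon$ for every $\theta$ in the convex hull of $\theta_0,\dots,\theta_T$.*
> 3. *With exact multipliers and $\alpha_t=1/L$, the error $\mathcal K(\theta_t)$ falls below this level within $O(1/\epsilon)$ iterations.*
>
> *In particular, suppose $\gamma_t\le\bar\gamma$ for a constant $\bar\gamma$. For large $T$, the choice $\epsilon=(1000L\bar\gamma T)^{-1/2}$ gives*
> $$\min_{t\le T}\mathcal M_t\ \ge\ \min_{t\le T}\mathcal K(\theta_t)=\Omega(T^{-1/2}).$$

One problem works for all schedules. The step sizes may therefore be random, or chosen with full knowledge of the problem. Averaging the iterates or recomputing the multiplier at the end does not help.

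The condition $\gamma_t=O(1)$ is the usual requirement for a gradient step on $\varphi$, whose Hessian can have norm $\ell^2$. Remark 1 extends the bound to step sizes normalized by the local Hessian. Bounded $c$ is also natural: Assumption 2(a) implies $c\|H_0\|\le\ell^2(1+\Lambda)$, so it forces $c=O(1)$ for any fixed infeasible start.

### 3.2 A matching upper bound

For the upper bounds we fix $c>0$ and take positive constant step sizes with

$$
\gamma\le\frac1{8\ell^2},\qquad \alpha\le\min\Big\{\gamma,\ \frac1{2c},\ \frac1{4L},\ \frac1{4\Lambda L_H}\Big\}.\tag{3.1}
$$

The letter $C$ denotes constants that depend only on $L,\ell,\Lambda,c,B,b,\|F(\theta_0)\|$ and $\|y_0\|$.

> **Theorem 2 (Upper bound for FERERO-SA).** *Suppose that Assumptions 1 and 2(a) hold, the step sizes satisfy (3.1), and $\alpha^3T\le1$. Then*
> $$\frac1T\sum_{t<T}\big(\mathcal M_t+\|d_t^*\|^2\big)\le C\Big(\frac1{\alpha T}+\frac\alpha\gamma\Big).$$
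> *With $\gamma=\Theta(1)$ and $\alpha=\Theta(T^{-1/2})$, the right side is $O(T^{-1/2})$.*

The proof is in Appendix C. It allows an infeasible start and assumes no bound on the iterates $y_t$. Both terms in the bound are necessary, as the next result shows.

**Proposition 1 (Dependence on the step sizes).** *Fix any $L,c>0$. For constant step sizes with $1/T\le\alpha\le\min\{\gamma,1/(2c)\}$, there is a regular run with $M=2$ and $q=1$ on which*

$$
\min_{t<T}\mathcal M_t=\Omega\Big(\frac1{\alpha T}+\frac\alpha\gamma\Big).
$$

*There is also a regular run, with objectives that are quadratic on an interval containing the trajectory, on which $\liminf_{n\to\infty}\frac1n\sum_{t<n}\|d_t\|^2=\Omega(\alpha/\gamma)$.*

The proof is in Appendix D. For the choice $\alpha=\Theta(T^{-5/6})$ of [1], the rate $T^{-1/6}$ is thus exact, and a faster rate requires different step sizes. The second statement shows that Lipschitz Hessians and bounded multipliers cannot replace the PL condition in [1, Theorem 3].

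### 3.3 The stochastic variant

We write the stochastic algorithm as

$$
\theta_{t+1}=\theta_t+\alpha_t(d_t+\zeta_t),\qquad\lambda_{t+1}=\Pi_\Omega\big(\lambda_t-\gamma_t(\nabla_\lambda\varphi(\lambda_t;\theta_t)+\xi_t)\big).\tag{3.2}
$$

Here $d_t$ and $\mathcal M_t$ are still the noise-free quantities at $(\theta_t,\lambda_t)$.

**Assumption 3 (Noise).** Given the past, $\zeta_t$ and $\xi_t$ have mean zero. Whenever $\|y_t\|\le\Lambda$, each has conditional second moment at most $\sigma^2$.

The double-sampling estimator of [1] satisfies this assumption if the sampled values and gradients have bounded variance. Since the multipliers are now random, we use a stopping time. Let $N$ be the minimum of $T$ and the first iteration at which Assumption 2 fails. If that assumption holds almost surely, then $N=T$.

> **Theorem 3 (Stochastic upper bound).** *Under Assumptions 1 and 3 and the step sizes (3.1),*
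> $$\frac1T\,\mathbb E\sum_{t<N}\big(\mathcal M_t+\|d_t^*\|^2\big)\le C\Big(\frac1{\alpha T}+\frac\alpha\gamma+\gamma\sigma^2\Big).$$
> *For $\sigma=O(1)$ and large $T$, take $\gamma=\min\{1/(8\ell^2),(\sigma^4T)^{-1/3}\}$ and $\alpha=\sqrt{\gamma/T}$. The right side is then $O(T^{-1/2}+(\sigma^2/T)^{1/3})$.*

> **Theorem 4 (Stochastic lower bound).** *Fix $0<c\le L$ and $\bar\gamma>0$. For all large $T$, all $\sigma\in[0,1]$, and all predetermined $\alpha_t\in[0,1/L]$ and $\gamma_t\in[0,\bar\gamma]$, there is a problem with $M=2$, $q\le2$ and noise satisfying Assumption 3, on which the run is surely regular and*
> $$\frac1T\sum_{t<T}\mathbb E\,\mathcal M_t=\Omega\big(T^{-1/2}+(\sigma^2/T)^{1/3}\big).$$
> *The implied constant and the threshold on $T$ depend only on $L$, $c$ and $\bar\gamma$.*

The proofs are in Appendices C and E. The lower bound comes from a conflict over $\Gamma=\sum_t\gamma_t$. Example 1 forces an error of order $\Gamma^{-1/2}$, while noise forces an error of order $\sigma^2\Gamma/T$.

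For comparison, [1, Theorem 4] bounds the average of $\|d_t\|^2+\|H_t\|^2$ by $O(T^{-1/2})$. It assumes the PL condition and a variance for $\xi_t$ that corresponds to batches of size $\sqrt T$. After $n$ samples this gives $O(n^{-1/6})$ for $\|H_t\|_1$. Under bounded multipliers, Theorem 3 gives $O(n^{-1/3})$ with two samples per iteration.

## 4 Related Works

**Preference-guided multi-objective learning.** The closest work is [1], from which we take the problem, the algorithm and the error measure. Earlier methods express preferences through regions or rays in objective space [2, 3]. Later work optimizes a preference over the Pareto set [4]. Zhang et al. [5] apply a penalty method to a Chebyshev reformulation and obtain $O(T^{-1/2})$ for a squared KKT residual under a constraint qualification. These works analyze other algorithms.

**Single-loop weight updates.** Gradient steps on the weights with double sampling were analyzed without constraints in [6]. Our Lemma 4 uses the fixed-weight Lyapunov function of [1, 6]. Sharper bounds for unconstrained stochastic multi-gradient methods appear in [7]. Without constraints, fixed weights already reach Pareto stationarity, so the obstruction in Lemma 1 comes from the preference.

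**Constrained optimization.** Up to a Taylor remainder, the update of $y_t$ is a proportional–integral controller [8]. Ramirez and Lacoste-Julien [9] showed that such controllers are equivalent to descent–ascent on an augmented Lagrangian. Lemma 5 is a version of their change of variables that keeps the remainder. Accelerated dual updates give faster rates for related composite problems [10, 11].

**Lower bounds.** Placing about $1/\epsilon$ obstacles at scale $\sqrt\epsilon$ is standard in nonconvex lower bounds [12, 13]. Tight bounds for descent–ascent and linearized augmented Lagrangian methods with constant parameters are given in [11, 14]. Proposition 1 follows the pattern, used in [11], of pairing a slow example with a nonconvergent one. Wu, Gu and Yang [15] prove oracle lower bounds for nonconvex-concave minimax problems, using chains in growing dimension. Theorem 1 concerns a specific update, but it uses two dimensions and one constraint, and it allows adaptive parameters.

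## 5 Conclusions

Under bounded multipliers and stable step sizes, the exponent $1/6$ for single-loop FERERO can be improved to $1/2$ and no further. Under constant-variance noise, the best exponent is $1/3$. The limit arises because a preference can force the weights to change sign many times while the subprogram's gradient stays small.

## Broader Impacts and Limitations

This work is theoretical. Its practical message is to keep the multiplier step size constant when gradients are exact, and to solve the subprogram directly when that is affordable.

The lower bounds apply to (2.2) and (3.2), and the hard problems depend on $T$. They do not rule out faster rates from momentum, preconditioning or unbounded multiplier steps. Theorems 1 and 4 assume $c\le L$, and larger fixed $c$ is covered only for constant step sizes. Theorem 4 concerns predetermined schedules and the algorithm's own multiplier. The upper bounds do not treat inequality constraints.

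---

# Appendix

## A Notations for Two Objectives

Our examples have $M=2$ and $H=f_1-f_2$. We write

$$
\bar f=\tfrac12(f_1+f_2),\qquad s=\tfrac12(u_1-u_2)\in[-\tfrac12,\tfrac12],\qquad w=s+y .
$$

Since $|y|\le|w|+\frac12$, Assumption 2 can be checked on $w$. Let $\operatorname{clip}$ denote projection onto $[-\frac12,\frac12]$.

**Lemma 2 (Reduced update).** *We have $d(\lambda;\theta)=-(\nabla\bar f+w\nabla H)$. With gradients evaluated at $\theta_t$, the update (2.2) gives*

$$
s_{t+1}=\operatorname{clip}\big(s_t+\tfrac{\gamma_t}2\nabla H^\top d_t\big),\qquad w_{t+1}=w_t+\gamma_t\big((1+\vartheta_t)\nabla H^\top d_t+cH_t\big)\tag{A.1}
$$

*for some $\vartheta_t\in[0,\frac12]$. If $\nabla H\ne0$, the subprogram has a minimizer, and every minimizer satisfies*

$$
w^*=\frac{cH-\nabla H^\top\nabla\bar f}{\|\nabla H\|^2}.\tag{A.2}
$$

*Proof.* The formula for $d$ follows from $A_{ag}^\top\lambda=(\frac12+w,\frac12-w)$. Next,

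$$
-\nabla_u\varphi=(\nabla\bar f^\top d)(1,1)+\tfrac12(\nabla H^\top d)(1,-1).
$$

Projection onto the simplex ignores the first term, which gives the update of $s$. Clipping shortens a step without reversing it, so $s_{t+1}-s_t=\vartheta_t\gamma_t\nabla H^\top d_t$. Adding the update of $y$ proves (A.1).

Finally, $\varphi=\frac12\|\nabla\bar f+w\nabla H\|^2-cwH+csH$ is separable on $(s,w)\in[-\frac12,\frac12]\times\mathbb R$. Minimizing over $w$ gives (A.2). ∎

## B Proof of Theorem 1: lower bound for adaptive step sizes

Define

$$
\mathcal L_w=g+wz,\qquad \hat\alpha_t=\tfrac12L\alpha_t\le\tfrac12,\qquad\hat\gamma_t=\tfrac12L\epsilon\gamma_t\le\tfrac12,\qquad\hat c_t=2c_t/L\in[0,2].
$$

Derivatives of $\mathcal L_w$ are taken in $(x,z)$. Then $d=-\sqrt{L\epsilon/2}\,\nabla\mathcal L_w$, and the model update is

$$
(x_{t+1},z_{t+1})=(x_t,z_t)-\hat\alpha_t\nabla\mathcal L_{w_t}(x_t,z_t).
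$$

For $|z|\le2$,

$$
\partial_x\mathcal L_w=aR'(x)-\cos x\sin z,\qquad\partial_z\mathcal L_w=z-\sin x\cos z+w .\tag{B.1}
$$

The Hessian of $\sin x\sin z$ has eigenvalues $\cos(x+z)$ and $-\cos(x-z)$. Also $0\le aR''\le1$ and $0\le Q''\le1$. Hence $\nabla\mathcal L_w$ is $2$-Lipschitz on $\mathbb R^2$.

### B.1 Auxiliary lemmas

**Lemma 3 (Invariant square).** *Suppose $|z_t|,|w_t|\le\frac\pi2$. Then $|z_{t+1}|\le\frac\pi2$ and $|w_t^*|\le\frac\pi2$. If $w_{t+1}$ is produced by (2.2), then also*

$$
|w_{t+1}|\le\tfrac\pi2,\qquad|w_{t+1}-w_t|\le\tfrac52L\epsilon\gamma_t .
$$

*Proof.* We use $0\le\cos z\le\frac\pi2-|z|$ for $|z|\le\frac\pi2$. By (B.1),

$$
|z_{t+1}|\le(1-\hat\alpha_t)|z_t|+\hat\alpha_t\big(\tfrac\pi2-|z_t|\big)+\hat\alpha_t\tfrac\pi2=(1-2\hat\alpha_t)|z_t|+2\hat\alpha_t\tfrac\pi2\le\tfrac\pi2 .
$$

For $k\in[0,2]$, let $W_k=(k-1)z_t+\sin x_t\cos z_t$. Then $|W_k|\le|z_t|+\cos z_t\le\frac\pi2$. Equations (A.2) and (A.1) become

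$$
w_t^*=W_{\hat c_t},\qquad w_{t+1}=w_t+\hat\gamma_t(1+\vartheta_t)\big(W_{\hat c_t/(1+\vartheta_t)}-w_t\big).
$$

Since $\hat\gamma_t(1+\vartheta_t)\le\frac34$, the new weight is a convex combination of points in $[-\frac\pi2,\frac\pi2]$. Its change is at most $\frac32\pi\hat\gamma_t\le\frac52L\epsilon\gamma_t$. ∎

*Proof of Lemma 1.* We may take $n$ to be the first index with $x_n\ge X$. Lemma 3 gives $|z_t|\le\frac\pi2$ throughout. Each step changes $x$ by at most $\frac12(1+a)$, so $x_n\le X+1$. Put

$$
V=\sum_{t<n}|w_{t+1}-w_t|,\qquad G_t=\|\nabla\mathcal L_{w_t}(x_t,z_t)\| .
$$

*Step 1: the total descent is limited.* A gradient step lowers $\mathcal L_{w_t}$ by at least $\frac12\hat\alpha_tG_t^2$. Changing the weight then raises the value by at most $\frac\pi2|w_{t+1}-w_t|$. The initial value is $aR(0)$. Since $z^2/2+wz\ge-\pi^2/8$, the final value is at least $a(R(0)-X-1)-1-\pi^2/8$. Therefore

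$$
\frac12\sum_{t<n}\hat\alpha_tG_t^2\le aX+3+\frac\pi2V .\tag{B.2}
$$

*Step 2: a wrong weight causes a large gradient.* Let $x\le X$ and $|z|\le\frac\pi2$. By (B.1),

$$
w-\sin x=\partial_z\mathcal L_w-z-(1-\cos z)\sin x,\qquad|\cos x\sin z|\le|\partial_x\mathcal L_w|+a .
$$

We also have $|z|\le\frac\pi2|\sin z|$ and $1-\cos z\le|\sin z|$. It follows that

$$
|\cos x|\,|w-\sin x|\le|\partial_z\mathcal L_w|+\big(1+\tfrac\pi2\big)\big(|\partial_x\mathcal L_w|+a\big)\le3\big(\|\nabla\mathcal L_w\|+a\big).
$$

Multiplying by $|\sin x\cos x|\le\frac12$ gives

$$
(\sin x-w)\sin x\cos^2x\le\tfrac32\big(\|\nabla\mathcal L_w(x,z)\|+a\big).\tag{B.3}
$$

*Step 3: integration along first passages.* For $x\in(0,X]$, let $t(x)$ be the first $t$ with $x_{t+1}\ge x$. This function is nondecreasing, and $x_{t(x)}<x\le x_{t(x)+1}$. Let $(x,Z(x))$ be the corresponding point on the segment between iterates $t(x)$ and $t(x)+1$. Put $W(x)=w_{t(x)}$. Then $|Z|\le\frac\pi2$, and $W$ is a step function of total variation at most $V$.

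On segment $t$, smoothness gives $\|\nabla\mathcal L_{w_t}\|\le(1+2\hat\alpha_t)G_t\le2G_t$. The set $\{x:t(x)=t\}$ has length at most $\hat\alpha_tG_t$. By (B.2),

$$
\int_0^X\|\nabla\mathcal L_{W(x)}(x,Z(x))\|\,dx\le2\sum_{t<n}\hat\alpha_tG_t^2\le4aX+12+2\pi V .
$$

For the left side of (B.3), direct integration and summation by parts against $-\frac13\cos^3x$ give

$$
\int_0^X\sin^2x\cos^2x\,dx\ge\frac X8-\frac1{32},\qquad\Big|\int_0^XW(x)\sin x\cos^2x\,dx\Big|\le\frac{\pi+V}3 .
$$

Integrating (B.3) now yields

$$
\frac X8-\frac1{32}-\frac{\pi+V}3\le\frac{15}2aX+18+3\pi V .
$$

With $a=1/300$, this implies $X/10\le20+10V$. Since $X\ge400$, we obtain $V\ge X/200$. ∎

### B.2 Proof of Theorem 1

*Part 1.* The Hessian of $f_m$ in $\theta$ is $\frac L2\nabla^2g$, which has norm at most $L$. Since $|Q'|\le4$, we have $\|\nabla f_m\|\le4\sqrt{L\epsilon}\le\sqrt L$. Convexity gives $Q(z)\ge|z|/2-1/8$, so $f_m\ge1-\frac98\epsilon\ge\frac12$. Also $f_m(0)\le1+\epsilon a(X+3)\le2$. By induction, Lemma 3 gives $|w_t|,|w_t^*|\le\frac\pi2$ for all $t$. Hence $|y_t|,|y_t^*|\le3$.

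*Part 2.* Suppose $x_n\ge X$ for some $n\le T$. Lemmas 1 and 3 give

$$
\frac1{200\epsilon}\le\frac52L\epsilon\sum_{t<T}\gamma_t,
$$

which contradicts the hypothesis. Every point of the convex hull therefore has $x<X$.

If such a point has $|z|\ge a/2$, then $|H|\ge\epsilon a/2$. Otherwise (B.1) gives $|\partial_x\mathcal L_w|\ge a/2$ for every real $w$, so $\|d\|^2\ge L\epsilon a^2/8$ for every multiplier. Both bounds are at least $10^{-6}\min\{1,L\}\epsilon$.

*Part 3.* At $z=0$ the exact weight is $\sin x$, which makes $\partial_z\mathcal L_w=0$. The exact method thus stays on $z=0$, where

$$
x_{t+1}=x_t+\tfrac a2|R'(x_t)|,\qquad\mathcal K(\theta_t)=\tfrac12L\epsilon a^2R'(x_t)^2 .
$$

While $\mathcal K(\theta_t)$ is at or above the stated level, we have $x_t<X+3$, and $x_t$ increases by at least a positive constant depending only on $L$. This can last only $O(1/\epsilon)$ iterations. ∎

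**Remark 1 (Locally normalized steps).** The gradients in Example 1 are small, so one might try $\gamma_t=O(1/\|\nabla_\lambda^2\varphi(\cdot;\theta_t)\|)$. A small change defeats this rule too.

Add a coordinate $v$ and two objectives $f_{3,4}=2+\epsilon g\pm\sin v$. Keep $H=f_1-f_2$, and start from $v=0$ and uniform $u$. By symmetry, $u_3=u_4$ and $v=0$ at all times. Hence $\|\nabla_\lambda^2\varphi\|\ge1$, and the rule gives $\gamma_t=O(1)$.

The simplex update is $u^+=\Pi(u+h)$ with $h=\frac{\gamma_t}2(\nabla H^\top d_t)(1,-1,0,0)$. Projection satisfies $0\le\langle u^+-u,h\rangle\le\|h\|^2$, so the update of $w$ in (A.1) still holds. Equation (A.2) is unchanged, and the same proof applies.

## C Proof of Theorems 2 and 3: upper bounds

Put $\beta=\alpha c\le\frac12$ and $\rho=\gamma/\alpha\ge1$. We state the lemmas for (3.2), with $\mathbb E_t$ denoting expectation given the past. The deterministic case is $\sigma=0$.

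### C.1 Auxiliary lemmas

Let $\bar\lambda=(u_0,0)$, and define

$$
\mathbb V_t=u_0^\top F(\theta_t)+\frac1{2\rho}\|\lambda_t-\bar\lambda\|^2\ \ge\ \frac{\|y_t\|^2}{2\rho}.
$$

**Lemma 4 (Descent).** *Suppose that Assumption 1 and (3.1) hold, and that Assumption 2(a) and the noise bounds hold at iteration $t$. Then*

$$
c\,y_t^\top H_t\le\tfrac12\|d_t\|^2-\tfrac12\|d_t^*\|^2+c\Lambda\|H_t\|,\tag{C.1}
$$

$$
\mathbb E_t\mathbb V_{t+1}-\mathbb V_t\le-\tfrac\alpha4\big(\|d_t\|^2+\|d_t^*\|^2\big)+\beta\Lambda\|H_t\|+\tfrac\alpha2(L\alpha+\gamma)\sigma^2 .\tag{C.2}
$$

*Proof.* Inequality (C.1) follows from $\varphi(\lambda_t;\theta_t)\ge\varphi(\lambda_t^*;\theta_t)$ and $\|y_t^*\|\le\Lambda$.

Optimality in $y$ gives $cH_t=-\nabla H^\top d_t^*$. Since $\nabla_\lambda\varphi=-A_{ag}\nabla F^\top d_t-(0,cH_t)$ at $(\lambda_t,\theta_t)$, we have

$$
\|\nabla_\lambda\varphi\|^2\le2\ell^2\big(\|d_t\|^2+\|d_t^*\|^2\big),
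$$

$$
\langle\lambda_t-\bar\lambda,\nabla_\lambda\varphi\rangle=\|d_t\|^2-cy_t^\top H_t+u_0^\top\nabla F^\top d_t .
$$

Apply smoothness to $u_0^\top F$, and nonexpansiveness of $\Pi_\Omega$ to the second term of $\mathbb V$. The terms $\alpha u_0^\top\nabla F^\top d_t$ cancel, leaving

$$
\mathbb E_t\mathbb V_{t+1}-\mathbb V_t\le-\alpha\|d_t\|^2+\beta y_t^\top H_t+\frac{L\alpha^2}2\big(\|d_t\|^2+\sigma^2\big)+\frac{\alpha\gamma}2\big(\|\nabla_\lambda\varphi\|^2+\sigma^2\big).
$$

Substituting (C.1), $L\alpha\le\frac14$ and $\gamma\ell^2\le\frac18$ proves (C.2). ∎

Next define a moving average of the multiplier, and split $H_t=p_t+E_t$:

$$
\mu_0=y_0,\qquad\mu_{t+1}=(1-\beta)\mu_t+\beta y_t,\qquad p_t=\frac{y_t-\mu_t}\rho,\qquad E_t=H_t-p_t .
$$

**Lemma 5 (Moving-average identity).** *We have $E_0=H_0$ and*

$$
E_{t+1}=(1-\beta)E_t+e_t+\alpha\eta_t,\qquad\|e_t\|\le\tfrac12L_H\alpha^2\|d_t+\zeta_t\|^2,\tag{C.3}
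$$

*where $\eta_t=\nabla H(\theta_t)^\top\zeta_t+\xi_t^y$ and $\xi_t^y$ is the $y$-block of $\xi_t$. Moreover,*

$$
\frac{\beta\rho}2\|p_t\|^2\le\beta y_t^\top p_t+\frac{\|\mu_t\|^2-\|\mu_{t+1}\|^2}{2\rho}.\tag{C.4}
$$

*Proof.* The update of $y$ and Taylor's theorem give

$$
p_{t+1}=(1-\beta)p_t+\alpha\nabla H^\top d_t+\beta H_t-\alpha\xi_t^y,\qquad H_{t+1}=H_t+\alpha\nabla H^\top(d_t+\zeta_t)+e_t .
$$

Subtracting proves (C.3). Since $\mu_{t+1}=\mu_t+\beta\rho p_t$ and $\mu_t=y_t-\rho p_t$,

$$
\frac{\|\mu_{t+1}\|^2-\|\mu_t\|^2}{2\rho}=\beta y_t^\top p_t-\beta\rho\big(1-\tfrac\beta2\big)\|p_t\|^2 .
$$

This implies (C.4). ∎

### C.2 Proof of Theorem 2

Define

$$
D=\alpha\sum_{t<T}\big(\|d_t\|^2+\|d_t^*\|^2\big),\qquad S=\beta\sum_{t<T}\|H_t\|,\qquad U=1+\mathbb V_0+\Lambda S,\qquad\tau=\frac{\beta T}\rho .
$$

We show that $U\le C(1+\tau)$. Summing (C.2) gives $D\le4U$, and $\mathbb V_t\le U$ for all $t\le T$. Each $\mu_t$ is a convex combination of $y_0,\dots,y_t$. Hence

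$$
\|y_t\|,\ \|\mu_t\|\le\sqrt{2\rho U},\qquad\|p_t\|\le\sqrt{8U/\rho}.\tag{C.5}
$$

Unrolling (C.3) gives, for $0\le m<T$,

$$
\beta\sum_{t=m}^{T-1}\|E_t\|\le(1-\beta)^m\|H_0\|+\sum_{t<T}\|e_t\|\le(1-\beta)^m\|H_0\|+2L_H\alpha U .\tag{C.6}
$$

We split the run at $m=\min\{T,\lceil\sqrt\rho/\beta\rceil\}$. Since $\beta m\le2\sqrt\rho$, (C.5) gives

$$
\beta\sum_{t<m}\|p_t\|\le6\sqrt U .
$$

If $m<T$, then $(1-\beta)^m\le e^{-\sqrt\rho}\le\rho^{-1/2}$. By (C.1), $\beta\sum_{t=m}^{T-1}y_t^\top H_t\le D/2+\Lambda S\le3U$. Sum (C.4) with $p_t=H_t-E_t$ on its right side, and apply (C.5) and (C.6):

$$
\frac{\beta\rho}2\sum_{t=m}^{T-1}\|p_t\|^2\le4U+\sqrt{2\rho U}\big(\rho^{-1/2}\|H_0\|+2L_H\alpha U\big)\le C\big(U+\sqrt{\alpha\gamma}\,U^{3/2}\big).
$$

The Cauchy–Schwarz inequality then gives

$$
\beta\sum_{t=m}^{T-1}\|p_t\|\le C\sqrt\tau\,\big(U^{1/2}+(\alpha\gamma)^{1/4}U^{3/4}\big).
$$

Now use $S\le\beta\sum_{t<T}(\|p_t\|+\|E_t\|)$, inequality (C.6) over the whole run, and $2\Lambda L_H\alpha\le\frac12$. Since $\mathbb V_0\le C$, we obtain

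$$
\tfrac12U\le C+C(1+\sqrt\tau)\,U^{1/2}+C\sqrt\tau\,(\alpha\gamma)^{1/4}U^{3/4}.
$$

One of the three terms on the right is at least $U/6$. Hence $U\le C(1+\tau+\tau^2\alpha\gamma)$. Because $\tau\alpha\gamma=c\alpha^3T\le c$, this gives $U\le C(1+\tau)$.

The average in the theorem is at most $(D+\sqrt{M_h}\,S/c)/(\alpha T)\le CU/(\alpha T)$. The claim follows from $\tau/(\alpha T)=c\alpha/\gamma$. ∎

### C.3 Proof of Theorem 3

Define $D$ and $S$ as above, with sums over $t<N$. Their summands are bounded by Assumptions 1 and 2, so they have finite expectations. The event $\{t<N\}$ is determined before the noise at iteration $t$ is drawn. Summing (C.2) on these events gives

$$
\mathbb ED\le4\mathbb V_0+4\Lambda\,\mathbb ES+2\alpha T(L\alpha+\gamma)\sigma^2 .\tag{C.7}
$$

For $t<N$ we have $\|p_t\|\le2\Lambda/\rho$. By (C.3), for such $t$,

$$
E_t=(1-\beta)^tH_0+\sum_{j<t}(1-\beta)^{t-1-j}e_j+Z_t,\qquad Z_t:=\alpha\sum_{j<t}(1-\beta)^{t-1-j}\mathbf 1_{\{j<N\}}\eta_j .
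$$

The terms of $Z_t$ are martingale differences. Thus $\mathbb E\|Z_t\|^2\le\alpha^2(\ell+1)^2\sigma^2/\beta\le C\alpha\sigma^2$. Also $\mathbb E\sum_{j<N}\|e_j\|\le\frac12L_H\alpha(\mathbb ED+\alpha T\sigma^2)$. It follows that

$$
\mathbb ES\le\|H_0\|+\tfrac12L_H\alpha\,\mathbb ED+C\alpha T\Big(\frac\alpha\gamma+\alpha\sigma^2+\sigma\sqrt\alpha\Big).\tag{C.8}
$$

Substitute (C.8) into (C.7), and absorb $\mathbb ED$ using $2\Lambda L_H\alpha\le\frac12$. We have $\alpha\le\gamma$ and $2\sigma\sqrt\alpha\le\alpha/\gamma+\gamma\sigma^2$. Therefore

$$
\mathbb ED+\mathbb ES\le C+C\alpha T\big(\alpha/\gamma+\gamma\sigma^2\big).
$$

Dividing by $\alpha T$ proves the bound. For the stated step sizes, $1/(\alpha T)=\alpha/\gamma=(\gamma T)^{-1/2}$ and $\gamma\sigma^2\le(\sigma^2/T)^{1/3}$, which gives the rate. ∎

## D Proof of Proposition 1: dependence on the step sizes

It suffices to give one run for each term.

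**The term $1/(\alpha T)$.** Let $\delta=\min\{1,L\}/\sqrt{\alpha T}$, and define $R$ with $X=1/\delta$. Take $f_1=f_2=1+\delta R(\theta)$, with $\theta_0=0$ and $y_0=0$. Then $H\equiv0$, and $\lambda_t=\lambda_0$ solves every subprogram. The run is regular because $|f_m'|\le1$, $|f_m''|\le L$ and $f_m(0)\le5$. For $t\le T$ we have $\theta_t=\alpha t\delta\le X$, so $\mathcal M_t=\delta^2$.

**The term $\alpha/\gamma$.** Set

$$
k=\min\{c,L\},\quad\hat c=\frac ck\ge1,\quad\hat\alpha=\alpha k,\quad\beta=\alpha c,\quad\hat\gamma=\frac{\hat\alpha}{3/2-\beta}\in\big[\tfrac23\hat\alpha,\hat\alpha\big],\quad\kappa=\sqrt{\hat\gamma/\gamma} .
$$

Fix an even smooth function $P$ with bounded derivative such that $|P''|\le1$, $P(z)\ge|z|/2$, and $P(z)=P(0)-z^2/2$ on $[-1,1]$. With $z=k\theta/\kappa$, let

$$
f_{1,2}=1+\frac{\kappa^2}k\Big(P(z)\pm\frac z2\Big).
$$

Since $\kappa^2/k\le\alpha/\gamma\le1$, these objectives meet the bounds of Definition 1. Start at $z_0=s_0=0$ and $y_0=-\frac12$, and put $v=z-w$.

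As long as $|z|\le1$ and no clipping occurs, Lemma 2 gives $d_t=\kappa v_t$ and

$$
z_{t+1}=z_t+\hat\alpha v_t,\qquad s_{t+1}=s_t+\tfrac12\hat\gamma v_t,\qquad w_{t+1}=w_t+\hat\gamma\big(\tfrac32v_t+\hat cz_t\big).
$$

By the choice of $\hat\gamma$, these equations imply $v_{t+1}=v_t-\hat\gamma\hat cz_{t+1}$. This linear recursion conserves

$$
I_t=\hat cz_tz_{t+1}+\frac{\hat\alpha}{\hat\gamma}v_t^2=\hat cz_t^2+\beta z_tv_t+\big(\tfrac32-\beta\big)v_t^2 .
$$

Indeed, both $I_t$ and $I_{t+1}$ equal $\hat cz_{t+1}^2+(\hat\alpha/\hat\gamma)v_tv_{t+1}$.

Since $\beta\le\frac12$, the value $I_t$ lies between $\frac34$ and $\frac32$ times $\hat cz_t^2+v_t^2$. Also $I_0\in[\frac14,\frac38]$. Therefore

$$
\tfrac16\le\hat cz_t^2+v_t^2\le\tfrac12\quad\text{for all }t.
$$

In particular, $|z_t|<1$ and $|s_t|=\hat\gamma|z_t|/(2\hat\alpha)<\frac12$. By induction, the linear recursion is the actual run. The run is regular because $w_t$ and $w_t^*=(1+\hat c)z_t$ are bounded. Its error satisfies

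$$
\mathcal M_t=\kappa^2\Big(v_t^2+\frac{|z_t|}k\Big)\ge\frac{\kappa^2}6\min\Big\{1,\frac1c\Big\},\qquad\kappa^2\ge\frac{2k}3\cdot\frac\alpha\gamma .
$$

For the second statement, note that $z_{t+1}v_{t+1}-z_tv_t=\hat\alpha v_t^2-\hat\gamma\hat cz_{t+1}^2$. Summing shows that the average of $\hat cz_t^2$ over $t<n$ is at most $\frac32$ times the average of $v_t^2$, plus $o(1)$. Hence $\liminf_n\frac1n\sum_{t<n}\|d_t\|^2\ge\kappa^2/15$. ∎

## E Proof of Theorem 4: stochastic lower bound

Let $\kappa^2=\min\{1,c,1/(24\bar\gamma)\}$, $\hat\gamma_t=\kappa^2\gamma_t\le\frac1{24}$, and $\beta_t=c\alpha_t\le1$. With $z=c\theta/\kappa\in\mathbb R$, take

$$
f_{1,2}=1+\frac{\kappa^2}c\Big(Q(z)\pm\frac z2\Big),\qquad z_0=s_0=y_0=0 .
$$

Gradients are exact. The sampled constraint value is $H+\kappa^2\sigma\omega_t/c$, where the $\omega_t$ are independent uniform signs. Assumption 3 therefore holds. For $|z_t|\le2$, we have $d_t=-\kappa(z_t+w_t)$ and

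$$
\begin{aligned}
z_{t+1}&=(1-\beta_t)z_t-\beta_tw_t,\\
y_{t+1}&=y_t-\hat\gamma_tw_t+\hat\gamma_t\sigma\omega_t,\\
s_{t+1}&=\operatorname{clip}\big(s_t-\tfrac12\hat\gamma_t(z_t+w_t)\big).
\end{aligned}\tag{E.1}
$$

As in Lemma 2,

$$
w_{t+1}=\big(1-\hat\gamma_t(1+\vartheta_t)\big)w_t+\hat\gamma_t\vartheta_t(-z_t)+\hat\gamma_t\sigma\omega_t,
$$

which is a convex combination. By induction, $|z_t|,|w_t|\le\sigma\le1$. Equation (A.2) gives $w_t^*=0$, so the run is surely regular. By the Cauchy–Schwarz inequality,

$$
\mathcal M_t\ge\kappa^2\Big((z_t+w_t)^2+\frac{z_t^2}c\Big)\ge\frac{\kappa^2}{1+c}\,w_t^2 .\tag{E.2}
$$

### E.1 Auxiliary lemma

**Lemma 6 (Persistence of noise).** *With $\Gamma=\sum_{t<T}\gamma_t$, the recursion (E.1) satisfies*

$$
\sum_{n<T}\mathbb E\,w_n^2\ge\frac{\sigma^2}{2304}\big(12\kappa^2\Gamma-2-\ln T\big).
$$

*Proof.* Fix $t$, and couple two runs that differ only in having $\omega_t=1$ and $\omega_t=-1$. Write $\delta$ for the difference between them, and put $h=2\hat\gamma_t\sigma$. Then $\delta y_{t+1}=h$ and $\delta z_{t+1}=\delta s_{t+1}=0$. We claim that

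$$
|\delta w_n-h|\le h/2\quad\text{whenever }n>t\text{ and }\sum_{t<k<n}\hat\gamma_k\le\tfrac16 .\tag{E.3}
$$

Suppose the claim holds at all indices $k$ with $t<k<n$. Then $|\delta w_k|\le\frac32h$ there, and the first line of (E.1) gives $|\delta z_k|\le\frac32h$. The other two lines, with nonexpansiveness of clipping, give

$$
|\delta y_n-h|+|\delta s_n|\le\big(\tfrac32h+\tfrac32h\big)\sum_{t<k<n}\hat\gamma_k\le h/2 .
$$

This proves (E.3) by induction. For such $t$ and $n$, it follows that

$$
\mathbb E[w_n\omega_t]=\tfrac12\mathbb E[\delta w_n]\ge\hat\gamma_t\sigma/2 .
$$

Split $0,\dots,T-1$ into consecutive blocks, closing a block as soon as its sum of $\hat\gamma_t$ reaches $\frac1{24}$. Each complete block has sum at most $\frac1{12}$. The number $J$ of complete blocks is therefore at least $12\kappa^2\Gamma-\frac12$. The lemma is trivial if $J\le1$. Otherwise, let $n_j$ be the length of block $j$.

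For $t$ in block $j$ and $n$ in block $j+1$, the condition in (E.3) holds. The signs are orthonormal, so Bessel's inequality and the Cauchy–Schwarz inequality give

$$
\mathbb E\,w_n^2\ge\frac{\sigma^2}4\sum_{t\in\text{block }j}\hat\gamma_t^2\ge\frac{\sigma^2}{2304\,n_j}.
$$

Sum over $n$ and $j$, and use $r\ge1+\ln r$:

$$
\sum_{n<T}\mathbb E\,w_n^2\ge\frac{\sigma^2}{2304}\sum_{j=1}^{J-1}\frac{n_{j+1}}{n_j}\ge\frac{\sigma^2}{2304}\,(J-1-\ln T).
$$

The lower bound on $J$ completes the proof. ∎

### E.2 Proof of Theorem 4

Let $\Gamma_0=\min\{\bar\gamma T,(T/\sigma^2)^{2/3}\}$, where the second entry is infinite if $\sigma=0$. The claimed bound is of order $\Gamma_0^{-1/2}$. For large $T$, we have $\Gamma_0\ge T^{2/3}$ uniformly in $\sigma\le1$.

If $\Gamma\le\Gamma_0$, use Example 1 without noise, with $\epsilon=(1000L\Gamma_0)^{-1/2}$. For large $T$ this satisfies $\epsilon\le1/400$ and $\bar\gamma\le1/(L\epsilon)$. Theorem 1 gives $\mathcal M_t=\Omega(\Gamma_0^{-1/2})$ for every $t\le T$.

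If $\Gamma>\Gamma_0$, then $\Gamma_0=(T/\sigma^2)^{2/3}$, because $\Gamma\le\bar\gamma T$. Use the problem of this appendix. Since $\Gamma\ge T^{2/3}$, the terms $2+\ln T$ in Lemma 6 are negligible for large $T$. Together with (E.2), the lemma gives

$$
\frac1T\sum_{t<T}\mathbb E\,\mathcal M_t=\Omega\Big(\frac{\sigma^2\Gamma_0}T\Big)=\Omega\big(\Gamma_0^{-1/2}\big).\qquad∎
$$
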